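# Efficient estimation when direct observations are scarce

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Ibragimov–Has'minskii model one has $m$ observations from an unknown $G$, and $n-m$ more which have passed through a known Markov kernel. Bickel and Ritov estimated $G$ efficiently when $\lambda_n=m/n$ stays away from $0$, grouping the indirect observations into $J_n=o(n^{1/5})$ cells. They left the case $\lambda_n\to0$ open. For a new, unbiased estimate we replace both restrictions by $J_n=o(n\lambda_n^2)$, and we show that this condition is sharp. One logarithmic factor more gives weak convergence over every Donsker class. If the kernel has a density bounded above and below, the information bound is attained at every $G$ when $m\gg n^{1/2}$, while for $m\ll n^{1/2}$ even its rate may be unattainable. For a given bounded continuous kernel, and $G$ bounded below by a multiple of a known nonatomic law, we find a necessary and sufficient condition for uniform efficiency.

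# 1 Introduction

Let $K$ be a known Markov kernel between standard Borel spaces $\mathcal U$ and $\mathcal Y$. Write $K_u$ for the law of $Y$ given $U=u$, and put $Kv(u)=K_uv=\int v\,dK_u$. We observe independent samples $U_1,\dots,U_m$ from an unknown $G$ and $Y_1,\dots,Y_N$ from $Q=GK=\int K_u\,dG(u)$. The sizes $m\ge2$ and $N\ge1$ are fixed, or conditioned on. Put
$$n=m+N,\qquad \lambda=\lambda_n=m/n,\qquad \bar\lambda=1-\lambda .$$
We want to estimate $\theta_h=Gh=\int h\,dG$ for $h\in L_2(G)$.

The model is due to Ibragimov and Has'minskii (1983). Vardi and Zhang (1992) proved that maximum likelihood is efficient for multiplicative censoring, and van der Vaart (1994) did so for a class of kernels. Bickel and Ritov (1993), cited below as BR, allowed an arbitrary kernel. Their Theorem 1 gives an efficient expansion for a binned likelihood estimate, uniformly over classes of $h$ satisfying entropy conditions. It assumes $\lambda_n\ge\epsilon>0$ and $J_n=o(n^{1/5})$ cells, each with probability at least of order $1/J_n$. In their Section 3 they discuss $\lambda_n\to0$ heuristically and pose a rigorous treatment as an open problem. The difficulty is that the variance bound can then have any order between $1/n$ and $1/m$, so a remainder $o_P(m^{-1/2})$ need not be negligible.

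We know of no later solution. Berrett (2024) treats related problems with incomplete data, and his efficiency theorem takes the sample sizes to be comparable. Work on semi-supervised inference, such as Zhang, Brown and Cai (2019), allows $\lambda_n\to0$. There $Y$ is a function of $U$ and the error is measured on the scale $m^{-1/2}$. Chen (2026) obtains faster rates from a large auxiliary sample in parametric families. Polyanskiy and Wu (2019) determine worst case risks for linear functionals of a mixing distribution up to constant factors. Our concern is the exact bound at the true $G$.

Our estimate is built in two steps.

(i) On half of the direct sample, choose a function $v(y)$ by penalized least squares.

(ii) Correct the mean of $h$ by comparing the mean of $v$ over the $Y$'s with the mean of $Kv$ over the other half.

Specifically, for a pair $x=(c,v)$ with $c$ real, let
$$D_u(x)=\lambda^{-1}\{h(u)-c-\bar\lambda K_uv\}^2+\bar\lambda K_u(v^2),\tag{1.1}$$
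$$\Pi(x)=\lambda^{-1}\|h-c-\bar\lambda Kv\|_\alpha^2+\|v\|_\beta^2 .\tag{1.2}$$
Here $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$, and $\alpha,\beta$ are finite measures chosen in Section 2. They will always satisfy $\alpha K\le\beta$, $h\in L_2(\alpha)$, and $K_u\le C\beta$ for some $C$ and all $u$.

Split $\{1,\dots,m\}$ into sets $I_1,I_2$ whose sizes $m_1,m_2$ differ by at most one. Let $\hat x_k=(\hat c_k,\hat v_k)$ minimize
$$F_k(x)=\sum_{i\notin I_k}D_{U_i}(x)+\Pi(x)\tag{1.3}$$
over $\mathbb R\times L_2(\beta)$. The minimizer exists and is unique because $F_k$ is a continuous coercive quadratic. Let $\mathbb G,\mathbb G_k,\mathbb Q$ be the empirical distributions of the $U$'s, of the $U$'s in $I_k$, and of the $Y$'s. The estimate is
$$\hat\theta_h=\mathbb Gh+\sum_{k=1}^2\frac{m_k}{m}Z_k(\hat x_k),\qquad Z_k(x)=\bar\lambda(\mathbb Qv-\mathbb G_kKv).\tag{1.4}$$

When $\alpha=0$, this is the integral of $h$ against $\hat G=m^{-1}\sum_i(1+\hat b_i)\delta_{U_i}$, where the $\hat b_i$ do not depend on $h$ and sum to zero. BR use the same form with different weights. With $J$ cells, our weights come from two linear systems of order $J+1$.

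The tools are not new. Sample splitting of this kind goes back at least to Schick (1986). The function $Kv$ is a fitted control variate, as in Oates, Girolami and Chopin (2017). Portier and Segers (2019) use leverage to give sufficient conditions for least squares control variates. Berrett (2024) also writes the information bound as a penalized least squares problem. Lemma 4.2 and its use follow the leave-one-out method of Zhang (2003); see also Mourtada and Rosasco (2022). That method suits the present problem because its error is a *multiple* of the bound, however small the bound is.

**Convention.** Restricting each $K_u$ to a countably generated sub-$\sigma$-field $\mathcal B_n$, for instance by binning, gives another model of the same kind. A superscript $(n)$ marks quantities of this reduced model. When a reduction is used, $\beta$ is a measure on $\mathcal B_n$ and $v$ in (1.3) is $\mathcal B_n$-measurable.

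Section 2 states the results. Section 3 applies them to convolution and lists open problems. The proofs are in Section 4.

# 2 Main results

*The information bound*

Let $E_Yb=E\{b(U)\mid Y\}$. This is the adjoint of $K:L_2(Q)\to L_2(G)$, so $T=KE_Y$ satisfies $0\le T\le I$. Define
$$f=(\lambda I+\bar\lambda T)^{-1}(h-\theta_h),\qquad w=E_Yf,\qquad S=\lambda\|f\|_G^2+\bar\lambda\|w\|_Q^2=G(fh),$$
$$\bar\theta_h=\theta_h+\frac1n\Big\{\sum_if(U_i)+\sum_jw(Y_j)\Big\},\qquad \sigma_h^2=\operatorname{Var}\bar\theta_h=S/n .\tag{2.1}$$
Thus $\bar\theta_h$ is the average of the efficient influence function $\Psi_h$ of BR, and $\operatorname{Var}_Gh/n\le\sigma_h^2\le\operatorname{Var}_Gh/m$.

We call an estimate $t$ *efficient* if $E(t-\bar\theta_h)^2=o(\sigma_h^2)$. The following standard bounds justify the term also when $\lambda_n\to0$.

**Proposition 1.** *(i) An estimate of $\theta_h$ which is unbiased whenever $h$ is square integrable has variance at least $\sigma_h^2$.*

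*(ii) Suppose that $\sigma_h>0$ and that $b=f/(n\sigma_h)$ satisfies $\|b\|_\infty\to0$. Then $(\bar\theta_h-\theta_h)/\sigma_h$ is asymptotically standard normal. With $G_s=(1+sb)G$, every sequence of estimates satisfies*
$$\lim_{s_0\to\infty}\liminf_n\sup_{|s|\le s_0}E_{G_s}(t-G_sh)^2/\sigma_h^2\ge1 .$$

*Arbitrary kernels*

Let $\nu$ be a finite measure on $\mathcal B_n$ with $K_u\le\nu$ for all $u$, and put
$$J=\nu(\mathcal Y),\qquad \rho=\frac{J}{n\lambda^2}.$$
One choice is available for every kernel: a partition into $J$ cells, with $\nu$ counting measure on the cells. We call this the *binned case*. We use two conditions.

A1: $Q\ge\gamma\nu/J$ on $\mathcal B_n$, for a constant $\gamma>0$.

A2: $E_Q(v\mid\mathcal B_n)\to v$ in $L_2(Q)$ for every $v\in L_2(Q)$.

In the binned case A1 is condition (1.2) of BR. Condition A2 plays the role of their R2, and follows from it for partitions of the line into intervals. It holds at every $G$ if the partitions increase and generate the $\sigma$-field of $\mathcal Y$.

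Let $M_\lambda=\lambda(\lambda I+\bar\lambda T)^{-1}$ for $\lambda>0$, and let $M_0$ be the projection on the null space of $T$. To avoid questions of measurability, classes $\mathcal H$ are assumed to have a countable subset from which each member can be approximated by a sequence, pointwise and in $L_2(G)$.

**Theorem 1.** *Take $\alpha=0$ and $\beta=(n/J)^{1/2}\nu$. Then $\hat\theta_h$ is unbiased, and the following hold.*

*(i) If A1 holds and $\rho\le1$, then for every $h\in L_2(G)$,*
$$E(\hat\theta_h-\bar\theta_h^{(n)})^2\le600\,\gamma^{-1}\rho^{1/2}\,(\sigma_h^{(n)})^2 .\tag{2.2}$$

*(ii) Fix $K$ and $G$, and let $\rho\to0$. Under A2 alone, $E(\hat\theta_h-\bar\theta_h)^2=o(1/m)$ for each $h\in L_2(G)$. Under A1 and $\|T-T^{(n)}\|=o(\lambda_n)$, the same quantity is $o(\sigma_h^2)$ uniformly in $h$.*

*(iii) In the binned case, fix $K$ and $G$ and let $\rho\log^2m\to0$. Then $\max_i|\hat b_i|\to0$ in probability, so $\hat G$ is a probability distribution with probability tending to one. Let $\mathcal H$ be any $G$-Donsker class. Under A1,*
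$$\sup_{h\in\mathcal H}|\hat\theta_h-\bar\theta_h^{(n)}|=o_P(m^{-1/2}).$$
*Under A2, if $\lambda_n\to\lambda_0\in[0,1]$, then $m^{1/2}(\hat G-G)$ converges weakly in $\ell^\infty(\mathcal H)$ to a centered Gaussian process with covariance $\operatorname{Cov}_G(h_1,M_{\lambda_0}h_2)$.*

For $\lambda_n\ge\epsilon$ these are the three conclusions of BR's theorem, for our estimate. The restriction $J=o(n^{1/5})$ becomes $J=o(n)$, or $J=o(n/\log^2n)$ in (iii). Efficiency and weak convergence no longer need a lower bound on the cell probabilities, so the partition need not depend on $G$ or on the data. For $\lambda_n\to0$ we have two corollaries.

**Corollary 1.** *Suppose each $K_u$ has a density between $c_1>0$ and $c_2<\infty$ with respect to one probability measure. If $m/n^{1/2}\to\infty$, there is an unbiased estimate which is efficient uniformly over all $G$ and all $h\in L_2(G)$. For fixed $G$ and fixed bounded $h$ of positive variance, the condition of Proposition 1(ii) also holds.*

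**Corollary 2.** *For every kernel there is an estimate for which the weak convergence in Theorem 1(iii) holds at every $G$, provided only that $m\to\infty$ and $\lambda_n\to\lambda_0\in[0,1]$.*

In particular, if $\lambda_n\to0$ and $M_0h=0$, the error is $o_P(m^{-1/2})$, as BR suggested it might be.

The proof of Theorem 1 has three steps.

1. The number $S$ is the minimum of $R(x)=\int D_u(x)\,dG(u)$, and the excess of $R(\hat x_k)$ over $S$ controls the remainder (Lemmas 4.1 and 4.3).
2. Deleting one observation changes its loss by a factor close to one (Lemmas 4.2 and 4.4). Exchangeability then bounds the excess by a small multiple of $S$.
3. A Gaussian comparison transfers equicontinuity from the direct sample to $\hat G$.

*A necessary and sufficient condition*

For a particular kernel, far fewer direct observations may suffice. For a probability measure $\pi$ on $\mathcal U$, define the *leverage*
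$$\ell_\pi(u)=\sup_v\frac{\bar\lambda(K_uv)^2}{W_\pi(v)},\qquad W_\pi(v)=\bar\lambda\|Kv\|_\pi^2+\lambda\|v\|_{\pi K}^2,\tag{2.3}$$
and put $\ell_\pi=\sup_u\ell_\pi(u)$.

Call $u$ *ambiguous* if every total variation neighbourhood of $K_u$ contains $K_{u_+}$ and $K_{u_-}$ for two distinct points $u_\pm$ of $\pi$-measure zero. All points are ambiguous if $\mathcal U$ is a metric space without isolated points, $\pi$ has no atoms, and $u\mapsto K_u$ is continuous in total variation.

**Theorem 2.** *Let $\pi$ be known and suppose $K_u\le\kappa\,\pi K$ for all $u$. Let $\mathcal G=\{G:G\ge\gamma\pi\}$, where $0<\gamma\le1/2$.*

*(i) Put $\Lambda=1+\kappa+\ell_\pi$ and $a=\Lambda+(m\Lambda)^{1/2}$, and take $\alpha=a\pi$, $\beta=a\pi K$. Then $\hat\theta_h$ is unbiased, and for all $G\in\mathcal G$ and $h\in L_2(G)$,*
$$E(\hat\theta_h-\bar\theta_h)^2\le40\,\gamma^{-1}\{(\Lambda/m)^{1/2}+\Lambda/m\}\,\sigma_h^2 .$$

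*(ii) Let $\kappa\le m$, let $u$ be ambiguous, and put $z=\ell_\pi(u)/m$. There are $G_+,G_-\in\mathcal G$ and $h$ with $|h|\le1$ such that every estimate $t$ satisfies*
$$\max_\pm E_\pm(t-\theta_h)^2/\sigma_h^2\ge(2+z)/9 .\tag{2.4}$$
*Given $\epsilon\in(0,1]$ with $z\ge\epsilon$ and $m\ge6/\epsilon$, they can be chosen so that also*
$$\max_\pm P_\pm\big(|t-\bar\theta_h|>\epsilon\sigma_h/24\big)\ge10^{-4}\epsilon^2 .\tag{2.5}$$

*Consequently, if $\kappa=o(m)$ and all points are ambiguous, estimates efficient uniformly in $G\in\mathcal G$ and $h\in L_2(G)$ exist **if and only if** $\ell_\pi=o(m)$.*

In the same situation, the theorem shows that the best achievable worst case ratio of risk to information bound has exact order $1+\ell_\pi/m$. It also shows that the condition $\rho\to0$ cannot be weakened.

**Corollary 3.** *Let $2\le J\le m$, $m\to\infty$, $\lambda_n\le1/2$ and $\rho\not\to0$. In the binned case, no estimate satisfies $t-\bar\theta_h^{(n)}=o_P(\sigma_h^{(n)})$ uniformly over kernels, bounded $h$, and $G$ obeying A1 with $\gamma=1/2$.*

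Knowledge of $\pi$ can be dispensed with, at the cost of a logarithm.

**Theorem 3.** *Let $\mathcal B_n$ be generated by $d$ cells, let $K_u\le\nu$ on $\mathcal B_n$ for all $u$, and take $\alpha=0$, $\beta=\nu$. Suppose that $\nu\le\kappa Q$ and that $\Lambda=1+\kappa+\operatorname{ess\,sup}_G\ell_G^{(n)}(u)$ is at most $m/12$. Then, for an absolute constant $C$ and all $h\in L_2(G)$,*
$$E(\hat\theta_h-\bar\theta_h^{(n)})^2\le C\{\Lambda/m+d\lambda^{-2}e^{-m/(24\Lambda)}\}(\sigma_h^{(n)})^2 .$$
*The factor in braces tends to zero if $\Lambda\log(2d/\lambda)=o(m)$.*

*Failure at a fixed distribution*

In Theorem 2(ii), $G$ and $h$ depend on $n$. The obstruction persists when they are fixed.

**Theorem 4.** *Let $m=m(n)\to\infty$.*

*(i) Suppose $\liminf\lambda_n=0$. There are a kernel and a bounded $h$ such that, for every sequence of estimates $t_n$, the ratio $(t_n-\theta_h)/\sigma_h$ is unbounded in probability at some fixed $G$.*

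*(ii) If $\liminf m/n^{1/2}=0$, the same holds for a kernel with density between $1/2$ and $3/2$.*

So, for efficiency with no restriction at all on $K$ and $G$, the assumption $\lambda_n\ge\epsilon$ of BR is necessary. For the kernels of Corollary 1, the threshold is $m\asymp n^{1/2}$.

# 3 Applications, open problems

*Convolution on the circle*

Let $Y=U+\varepsilon$ on $\mathbb R/\mathbb Z$, where $\varepsilon$ has a fixed bounded density with Fourier coefficients $k_j$. Let $\pi$ be uniform and let $m\to\infty$. Then $\kappa$ is bounded. All points are ambiguous, because translation is continuous in $L_1$. The Cauchy–Schwarz inequality in the Fourier basis gives
$$\ell_\pi(u)=\sum_{j\in\mathbb Z}\frac{N|k_j|^2}{m+N|k_j|^2}.$$
By Theorem 2, uniformly efficient estimation over $\mathcal G$ is possible exactly when this sum is $o(m)$. If $|k_j|\asymp|j|^{-\tau}$, the condition is $m\gg n^{1/(2\tau+1)}$. For wrapped normal errors it is $m\gg(\log n)^{1/2}$. No smoothness of $G$ or $h$ is involved.

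*Normal errors on the line*

Let $\mathcal U=[-1,1]$, let $\pi$ be uniform, and let $Y=U+\varepsilon$ with $\varepsilon$ standard normal. We show that $m\gg\log^2n$ suffices for uniform efficiency over $\mathcal G$.

Let $\mathcal B_n$ merge $\{|y|>y_n\}$ into one cell, where $y_n=1+2(\log n)^{1/2}$, and leave the rest of the line unchanged. The function $v-E_Q(v\mid\mathcal B_n)$ vanishes off this cell. Hence, by Cauchy–Schwarz,
$$\|T-T^{(n)}\|\le\sup_uK_u(|Y|>y_n)\le n^{-2}=o(\lambda).$$

Write $\varphi$ for the normal density and $q$ for the density of $\pi K$. If $u,u'\in\mathcal U$ and $|u-u'|\le(1+|y|)^{-1}$, then $\varphi(y-u')\ge\varphi(y-u)/e$. So $\varphi(y-u)\le2e(1+|y|)q(y)$. Integrating this over the merged cell as well gives $\kappa=O(y_n)$ in the reduced model.

Since $q(y)\ge\varphi(|y|+1)$, Cauchy–Schwarz shows that $Kv$ is entire and is bounded by $C\|v\|_{\pi K}$ on the complex disc of radius 2. Let $p$ be its Taylor polynomial of degree $d=\lceil\log_2(1/\lambda)\rceil$. Then $p$ approximates $Kv$ on $[-1,1]$ within $C\lambda\|v\|_{\pi K}$. Expansion in Legendre polynomials gives $\sup_{[-1,1]}p^2\le(d+1)^2\|p\|_\pi^2$. Thus $\ell_\pi^{(n)}\le\ell_\pi=O(\log^2n)$. Theorem 2(i) in the reduced model, together with Lemma 4.1, gives the claim.

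*The logarithm in Theorem 3*

Let $\mathcal U=\{0,1,-1\}$, $Y=|U|$, $h(u)=u$, and $G_\pm=(1-p)\delta_0+p\delta_{\pm1}$. Take $p=\log(1/\lambda)/(2m)\le1/2$, with $\lambda\to0$. With $\nu$ counting measure we have $\Lambda\le3/p$, so $\Lambda\log(1/\lambda)\le6m$. Also $\sigma_h^2\le p/n$.

The two laws of the data agree on the event that all $U_i$ are zero. This event has probability at least $e^{-2mp}=\lambda$. Every estimate therefore has risk at least $\lambda p^2\ge\frac12\log(1/\lambda)\,\sigma_h^2$ at one of $G_\pm$. So $o(m)$ in Theorem 3 cannot be replaced by $O(m)$.

*Open problems*

We have not determined the range of $J_n$ and $\lambda_n$ in which BR's own likelihood estimate is efficient. Theorem 2 leaves open the exact criterion when $\kappa$ is not $o(m)$. Estimation of $\sigma_h^2$ to relative accuracy as $\lambda_n\to0$ also remains to be studied.

# 4 Lemmas and proofs

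Put $R(x)=\int D_u(x)\,dG(u)$. A superscript $0$ on $D_u,\Pi,R,F_k$ denotes the quadratic form obtained by setting $h=0$. Each half sample has at least $m/3$ points, and at least $(m-1)/2$.

**Lemma 4.1.** *Let $x^*=(\theta_h,w)$. For all $x\in\mathbb R\times L_2(Q)$,*
$$R(x)=S+R^0(x-x^*).\tag{4.1}$$
*Moreover $\|w\|_Q^2\le S$, and*
$$\bar\theta_h=\mathbb Gh+\bar\lambda(\mathbb Qw-\mathbb GKw)=\mathbb Gh+\sum_k\frac{m_k}{m}Z_k(x^*).\tag{4.2}$$
*If $\|T-T^{(n)}\|\le\eta\lambda$, then $S^{(n)}\le(1+\eta)S$ and $E(\bar\theta_h^{(n)}-\bar\theta_h)^2\le\eta\sigma_h^2$.*

**Proof.** By definition $h-\theta_h-\bar\lambda Kw=\lambda f$. This gives $R(x^*)=S$ and (4.2). Since $T1=1$, we have $Gf=0$. The derivative of $R$ at $x^*$ in the direction $(c,v)$ is therefore
$$-2G\{f(c+\bar\lambda Kv)\}+2\bar\lambda Q(wv)=0,$$
which proves (4.1). The bound on $w$ follows from $\|w\|_Q\le\|f\|_G$.

Under the last hypothesis, $\lambda I+\bar\lambda T\le(1+\eta)(\lambda I+\bar\lambda T^{(n)})$. Inverting gives the bound on $S^{(n)}$. By (4.2) and (4.1),
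$$nE(\bar\theta_h^{(n)}-\bar\theta_h)^2\le R^0(x^{*(n)}-x^*)=S^{(n)}-S.\qquad\square$$

**Lemma 4.2.** *Let $F$ be a continuous coercive quadratic on $\mathbb R\times L_2(\beta)$ whose quadratic part satisfies $D_u^0\le LF^0$. If $x^-$ minimizes $F$ and $x^+$ minimizes $F+D_u$, then $D_u(x^-)\le(1+L)^2D_u(x^+)$.*

**Proof.** Write $D_u(x)=\|z-Bx\|^2$, with $B$ a linear map into $\mathbb R\times L_2(K_u)$, and let $e=x^+-x^-$. We have $F(x^-+se)=F(x^-)+s^2F^0(e)$. Stationarity of $F+D_u$ at $s=1$ gives $F^0(e)=\langle z-Bx^+,Be\rangle$. Hence
$$\|Be\|^2\le LF^0(e)\le L\,D_u(x^+)^{1/2}\|Be\|.$$
The triangle inequality finishes the proof. $\square$

We can write $Z_k(x)=\sum_s\{\zeta_s(x)-E\zeta_s(x)\}$, where the independent linear forms $\zeta_s$ are
$$v(Y_j)/n\quad(j\le N),\qquad -\{c+\bar\lambda Kv(U_i)\}/m_k\quad(i\in I_k).$$
They satisfy
$$\sum_sE\zeta_s(x)^2=\frac{\bar\lambda}{n}\|v\|_Q^2+\frac1{m_k}\|c+\bar\lambda Kv\|_G^2\le\frac{m}{m_kn}R^0(x).\tag{4.3}$$

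**Lemma 4.3.** *Suppose that*
$$D_u^0\le L\{\Pi^0+(m/3)D_{u'}^0\}\quad\text{for all }u,u'.\tag{4.4}$$
*Then $\hat\theta_h$ is unbiased, and for every $x\in\mathbb R\times L_2(\beta)$,*
$$nE(\hat\theta_h-\bar\theta_h)^2\le2\big[(1+L)^2\{R(x)+2\Pi(x)/m\}-S\big].\tag{4.5}$$
*The same holds with $\bar\theta_h^{(n)},S^{(n)}$ in place of $\bar\theta_h,S$.*

**Proof.** By (4.2), $\hat\theta_h-\bar\theta_h=\sum_k(m_k/m)Z_k(\hat x_k-x^*)$. Here $Z_k$ is centered and independent of $\hat x_k$. Convexity of the square, (4.3) and (4.1) give
$$nE(\hat\theta_h-\bar\theta_h)^2\le\sum_k\{ER(\hat x_k)-S\}.\tag{4.6}$$

Let $r=m-m_k$, and take $r+1$ independent points $U_i$ from $G$. Let $x^+$ minimize the sum of all their losses and $\Pi$. Let $x^{-i}$ be the minimizer with point $i$ deleted. Averaging (4.4) over the $r\ge m/3$ remaining points shows that Lemma 4.2 applies. So
$$\sum_iD_{U_i}(x^{-i})\le(1+L)^2\sum_iD_{U_i}(x^+)\le(1+L)^2\Big\{\sum_iD_{U_i}(x)+\Pi(x)\Big\}.\tag{4.7}$$
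The left side has expectation $(r+1)ER(\hat x_k)$, and $r+1\ge m/2$. This proves (4.5). It also shows that $Z_k(\hat x_k)$ is integrable, and hence centered. The same argument applies in the reduced model. $\square$

**Lemma 4.4.** *(a) If $K_u\le\nu$ for all $u$, $\alpha=0$ and $\beta=a\nu$, then (4.4) holds with $L=\max\{6/m,\,9/(a\lambda)\}$.*

*(b) If $K_u\le\kappa\,\pi K$, then $D_u^0\le\{1+\kappa+\ell_\pi(u)\}R_\pi^0$, where $R_\pi^0=\int D_{u'}^0\,d\pi(u')$.*

**Proof.** (a) For all $u$ we have $(K_uv)^2\le K_u(v^2)\le\Pi^0(x)/a$. Therefore
$$(c+\bar\lambda K_uv)^2\le2(c+\bar\lambda K_{u'}v)^2+8\Pi^0(x)/a,$$
and $D_u^0\le2D_{u'}^0+9\Pi^0/(a\lambda)$.

(b) Put $v_0=v-\pi Kv$ and $c_0=c+\bar\lambda\,\pi Kv$. By (2.3) and Cauchy–Schwarz,
$$(c+\bar\lambda K_uv)^2=(c_0+\bar\lambda K_uv_0)^2\le\{1+\ell_\pi(u)\}\{c_0^2+\bar\lambda W_\pi(v_0)\}.$$
The last factor is at most $\lambda R_\pi^0(x)$. Also $\bar\lambda K_u(v^2)\le\kappa R_\pi^0(x)$. $\square$

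**Proof of Proposition 1.** For bounded $b$ with $Gb=0$, the law $G_s=(1+sb)G$ induces $Q_s=(1+sE_Yb)Q$. The information in the data at $s=0$ is $I(b)=m\|b\|_G^2+N\|E_Yb\|_Q^2$. The Cramér–Rao bound is $\{G(bh)\}^2/I(b)$. It tends to $\sigma_h^2$ as $b\to f$ in $L_2(G)$, which proves (i).

In (ii), normality follows from Lindeberg's theorem, since $\|w\|_\infty\le\|f\|_\infty$. We have $G_sh=\theta_h+s\sigma_h$. The information is $1+o(1)$ uniformly on $|s|\le s_0$. Take a smooth prior on this interval which vanishes at its ends and has Fisher information $C/s_0^2$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk below by $\sigma_h^2/\{1+o(1)+C/s_0^2\}$. $\square$

**Proof of Theorem 1(i) and (ii).** With $a=(n/J)^{1/2}$ we have $1/(a\lambda)=aJ/m=\rho^{1/2}\ge1/m$. So (4.4) holds with $L=9\rho^{1/2}$. Under A1,
$$\Pi(x^{*(n)})/m\le\frac{aJ}{\gamma m}\|w^{(n)}\|_Q^2\le\gamma^{-1}\rho^{1/2}S^{(n)}.\tag{4.8}$$
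Substitution in (4.5) gives (2.2). The second assertion of (ii) follows from (2.2) and Lemma 4.1.

For the first assertion, take $Gh=0$. For $\lambda\in[0,1]$,
$$\phi(\lambda):=\inf_v\{\|h-\bar\lambda Kv\|_G^2+\lambda\bar\lambda\|v\|_Q^2\}=G(hM_\lambda h).$$
For $0<\lambda<1$ both sides equal $\lambda S$, by (4.1). The case $\lambda=1$ is trivial. For $\lambda=0$ the identity holds because the null space of $T$ is the orthogonal complement of the range of $K$. By the spectral theorem $\lambda\mapsto M_\lambda h$ is continuous on $[0,1]$, and hence so is $\phi$.

Passing to subsequences, assume $\lambda_n\to\lambda_0$. Choose a bounded $v$ which comes within $\eta$ of the infimum at $\lambda_0$. Put $x_n=(0,E_Q(v\mid\mathcal B_n))$. By A2, $\limsup\lambda_nR(x_n)\le\phi(\lambda_0)+\eta$. Also $\Pi(x_n)/m\le\rho^{1/2}\|v\|_\infty^2\to0$. Multiplying (4.5) by $\lambda_n$ gives $\limsup mE(\hat\theta_h-\bar\theta_h)^2\le2\eta$, and $\eta$ is arbitrary. $\square$

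**Proof of Corollary 1.** Make no reduction, and let $\nu$ be $c_2$ times the dominating measure. Then $J=c_2$, and A1 holds for all $G$ with $\gamma=c_1$. Apply (2.2), with $\rho=c_2n/m^2$.

Next, $|Kw|^2\le(c_2/c_1)S$ and $S\ge\operatorname{Var}_Gh$. For fixed bounded $h$ this gives $\lambda\|f\|_\infty=O(S^{1/2})$. Hence $\|f\|_\infty/(n\sigma_h)=O(n^{1/2}/m)\to0$. $\square$

We shall use three published results.

*Matrix Chernoff bounds* (Tropp 2015, Theorem 5.1.1). Let $A$ be a positive definite quadratic form on $\mathbb R^d$, and let $X_s$ be independent random forms with $0\le X_s\le BA$. If $\sum EX_s=A$, then $\sum X_s\ge A/2$ except with probability at most $de^{-1/(8B)}$. If $\sum EX_s\le\mu A$, then $E\sup_{x\ne0}\sum X_s(x)/A(x)\le2\mu+B\log d$.

*The Sudakov–Fernique inequality* (van der Vaart and Wellner 1996, Appendix A.2). If one centered Gaussian process has increment variances no larger than those of another, its expected supremum is no larger.

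*Equicontinuity in mean* (same book, Sections 2.3 and 2.9). Let $\mathcal H$ be a centered Donsker class, and let $\mathcal H_\delta$ be the set of differences of its members with $L_2(G)$ norm at most $\delta$. Then $\mathcal H$ is totally bounded. For independent standard normal $g_i$,
$$\lim_{\delta\to0}\limsup_{r\to\infty}E\sup_{h\in\mathcal H_\delta}\Big|r^{-1/2}\sum_{i=1}^rg_ih(U_i)\Big|=0.\tag{4.9}$$
The expected supremum of the $G$-Brownian bridge over $\mathcal H_\delta$ also tends to zero with $\delta$.

**Proof of Theorem 1(iii).** Here $L=9\rho^{1/2}$ satisfies $L\log m\to0$, and eventually $J\le m$. Fix $k$, put $r=m-m_k$, and let $A=R^0+\Pi^0/r$. This is a positive definite form on $\mathbb R^{J+1}$. Integrating (4.4) over $u'$ gives $D_u^0\le LrA$.

The form $F_k^0/r$ has mean $A$. It is a sum of $r$ independent forms, each at most $(L+1/r)A\le2LA$. By the first Chernoff bound, the event
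$$\Omega=\{F_k^0\ge rA/2\}$$
has probability tending to one. It is independent of $Z_k$.

We have $v(y)^2\le\Pi^0(x)/a\le LrA(x)$ and $mr/m_k^2\le6$. With (4.3) and $D_u^0\le LrA$, these give
$$n\sum_sE\zeta_s^2\le3A,\qquad n\zeta_s^2\le6LA.\tag{4.10}$$

*The weights.* For $i\notin I_k$, let $\xi_i=(c,v)$ minimize (1.3) when the values $h(U_l)$ are replaced by $1(l=i)$. By linearity, $\hat b_i=m_kZ_k(\xi_i)$. The normal equations and $D_{U_i}^0\le LF_k^0$ give
$$F_k^0(\xi_i)=\lambda^{-1}\{c+\bar\lambda Kv(U_i)\}\le\{LF_k^0(\xi_i)/\lambda\}^{1/2}.$$
So $A(\xi_i)\le6L/(\lambda m)$ on $\Omega$.

Condition on the $U_l$ with $l\notin I_k$. On $\Omega$, (4.10) shows that $Z_k(\xi_i)$ has variance at most $18L/m^2$, and that its centered summands are bounded by $12L/m$. By Bernstein's inequality, the conditional probability that $|\hat b_i|>\eta$ is at most $2e^{-\eta^2/(44L)}$ for $\eta\le1$. Summing over $i$ proves the first assertion.

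*Equicontinuity.* Adding a constant to $h$ does not change $\hat\theta_h-\theta_h$, so we take $\mathcal H$ to be centered. Suppose $h\mapsto x_h$ is a nonrandom linear map on the span of $\mathcal H$. Suppose $\Gamma$ is a centered Gaussian process, linear in $h$, such that $A(x_h)\le\lambda^{-1}E\Gamma(h)^2$. We claim that
$$m^{1/2}E\sup_{\mathcal H_\delta}|Z_k(x_h)|\le C\,E\sup_{\mathcal H_\delta}|\Gamma(h)|.\tag{4.11}$$

By symmetrization we may replace $Z_k$ by $\sum_sg_s\zeta_s$, losing a constant factor. Given the $\zeta_s$, this is a Gaussian process. Its variance at $x_h$ is at most $V\,E\Gamma(h)^2/m$, where $V=\sup_xn\sum_s\zeta_s(x)^2/A(x)$. By (4.10) and the second Chernoff bound, $EV\le6+6L\log(J+1)=O(1)$. Since $\mathcal H_\delta$ is symmetric, the Sudakov–Fernique inequality proves (4.11).

Now let $\hat x_{k,h}$ be the minimizer of (1.3) for the function $h$. It is linear in $h$, and $F_k^0(\hat x_{k,h})=F_k(0)-F_k(\hat x_{k,h})\le F_k(0)$. On $\Omega$, therefore,
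$$A(\hat x_{k,h})\le\frac{2}{\lambda r}\sum_{i\notin I_k}h(U_i)^2.$$
Apply (4.11) conditionally, with $\Gamma(h)=(2/r)^{1/2}\sum_{i\notin I_k}g_ih(U_i)$. By (4.9), (1.4) and the Donsker property, the process $m^{1/2}(\hat\theta_h-\theta_h)$ is asymptotically equicontinuous.

For the minimizer $x_h^{*(n)}$ of $R$ in the reduced model, (4.1) gives $S^{(n)}+R^0(x_h^{*(n)})=\|h\|_G^2/\lambda$. Under A1, (4.8) then yields $A(x_h^{*(n)})\le2\|h\|_G^2/\lambda$ for large $n$. Apply (4.11) with $\Gamma$ equal to $2^{1/2}$ times the Brownian bridge. By (4.2), the process $m^{1/2}(\bar\theta_h^{(n)}-\theta_h)$ is also asymptotically equicontinuous. Total boundedness and (2.2) now give the uniform expansion.

*The limit.* Under A2, part (ii) lets us compute finite dimensional limits from
$$m^{1/2}(\bar\theta_h-\theta_h)=m^{-1/2}\sum_iM_\lambda h(U_i)+\frac{m^{1/2}}n\sum_jw(Y_j).$$
We have $M_{\lambda_n}h\to M_{\lambda_0}h$ in $L_2(G)$. If $0<\lambda_0<1$, then $w$ also converges in $L_2(Q)$. In general, the variance of the second term is the integral of $\lambda\bar\lambda s/(\lambda+\bar\lambda s)^2\le1/4$ against the spectral measure of $T$ at $h$. If $\lambda_0$ is $0$ or $1$, this tends to zero by dominated convergence.

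In all cases the limit law is $N(0,\phi(\lambda_0))$. Linearity in $h$ gives the joint limits and their covariance. $\square$

**Proof of Corollary 2.** Keep only $\min(N,\lceil m^{3/2}\rceil)$ of the $Y$'s. This does not change the limit of $\lambda_n$. From an increasing generating sequence of finite partitions, choose terms whose index tends to infinity and which have at most $m^{1/4}$ cells. Then A2 holds and $\rho=O(m^{-1/4})$, so Theorem 1(iii) applies. $\square$

**Proof of Theorem 2.** (i) We have $\Pi^0\ge aR_\pi^0$. By Lemma 4.4(b), (4.4) holds with $L=\Lambda/a\le\min\{1,(\Lambda/m)^{1/2}\}$. Since $G\ge\gamma\pi$,
$$\Pi(x^*)\le(a/\gamma)(\lambda\|f\|_G^2+\|w\|_Q^2)\le2aS/\gamma.$$
At $x=x^*$, the right side of (4.5) is thus at most $\{6L+32a/(\gamma m)\}S$.

(ii) First consider an ideal model, in which two new points $+$ and $-$ are added to $\mathcal U$, with $K_+=K_-=K_u$. Put
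$$p=1/m,\qquad G_\pm=(1-p)\pi+p\delta_\pm,\qquad h=1_{\{+\}}-1_{\{-\}}.$$
Then $G_\pm\ge\pi/2$ and $G_\pm h=\pm p$. The two laws have the same $Q$ and the same $\sigma=\sigma_h$, and their functions $w$ are opposite.

Since $p\kappa\le1$, we have $Q\le2\pi K$. Under $G_+$, therefore,
$$\lambda R(0,sv)\le p-2s\bar\lambda pK_uv+s^2\bar\lambda\{2W_\pi(v)+p\bar\lambda(K_uv)^2\}.$$
Minimizing over $s$ and then over $v$ gives
$$m\sigma^2=\lambda S\le\frac{2p}{2+z},\qquad\text{so}\qquad\sigma^2\le\frac{2p^2}{2+z}\le p^2.\tag{4.12}$$

Let $B$ be the event that no $U_i$ equals $+$ or $-$. Its probability is $(1-1/m)^m\ge1/4$, and $P_+$ and $P_-$ agree on it. Since $(t-p)^2+(t+p)^2\ge2p^2$, one of the two risks is at least $p^2/4$. By (4.12), this gives (2.4) with $8$ in place of $9$.

Write $\bar\theta_\pm$ for the statistic (2.1) formed at $G_\pm$. By (4.2), $\bar\theta_-=-\bar\theta_+$ on $B$. At $G_+$ we have $(1-p)\pi f=-pf(+)=-S$. Hence
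$$E_+(\bar\theta_+\mid B)=p-\frac{\lambda S}{1-p}=:\omega p,\qquad\omega\ge1-\frac{2}{(2+z)(1-p)}\ge\frac\epsilon6.$$
The last step uses $2/(2+z)\le1-\epsilon/3$ and $p\le\epsilon/6$. Also $E_+(\bar\theta_+^2\mid B)\le4(p^2+\sigma^2)\le8p^2$. The Paley–Zygmund inequality gives
$$P_+(\bar\theta_+>\omega p/2\mid B)\ge\omega^2/32.$$
When $B$ occurs and $\bar\theta_+>\omega p/2$, no number is within $\omega p/2$ of both $\bar\theta_+$ and $\bar\theta_-$. Since $\sigma\le p$,
$$\max_\pm P_\pm\big(|t-\bar\theta_\pm|>\epsilon\sigma/12\big)\ge\omega^2/256\ge\epsilon^2/9216.$$

Now identify $\pm$ with distinct $\pi$-null points $u_\pm$ of $\mathcal U$. The only change to the ideal model is that $K_\pm$ becomes $K_{u_\pm}$. Let $K_{u_\pm}\to K_u$ in total variation, with $m$ and $N$ fixed. The laws of the data then converge in total variation.

The densities of $K_{u_\pm}$ with respect to $\pi K$ are bounded by $\kappa$ and converge in measure. By dominated convergence, the derivative of the perturbed $R$ at the ideal minimizer tends to zero in the dual norm of $\mathbb R\times L_2(\pi K)$. The forms $R^0\ge R_\pi^0/2$ are uniformly coercive, so the minimizers converge. Hence $\sigma_h$ converges and, by (4.2), $\bar\theta_\pm$ converge in probability.

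None of this involves $t$, which in (2.4) may be assumed to lie in $[-p,p]$. The slack in the constants therefore gives (2.4) and (2.5) for all $t$, once $K_{u_\pm}$ are close enough to $K_u$. The last assertion of the theorem follows from (i) and (2.5). $\square$

**Proof of Corollary 3.** Let $\mathcal U=\{0,+,-\}$ and $\pi=\delta_0$. Let $K_0$ be uniform on the $J$ cells, and let $K_+=K_-$ be concentrated on the first cell. Then $\kappa=J\le m$, the point $+$ is ambiguous, and $G\ge\pi/2$ implies A1 with $\gamma=1/2$.

In (2.3), take $v$ to be the indicator of the first cell minus $1/J$. This gives $z\ge\bar\lambda(J-1)/(\lambda m)\ge\rho/4$. Apply (2.5) along a subsequence on which $\rho$ stays away from zero. $\square$

**Proof of Theorem 3.** Work in the reduced model and discard $\nu$-null cells. By Lemma 4.4(b), $D_u^0\le\Lambda R^0$ for $G$-almost all $u$. Return to the $r+1$ points in the proof of Lemma 4.3. Let $B$ be the event that $\sum_lD_{U_l}^0\ge rR^0/2$ fails. Let $B_i$ be the same event with point $i$ omitted from the sum. Then $B\subset B_i$, and $B_i$ is independent of $U_i$. The first Chernoff bound gives
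$$P(B_i)\le\eta:=(d+1)e^{-m/(24\Lambda)}.$$

Off $B$, each sum with one point omitted is at least $(r/2-\Lambda)R^0\ge rR^0/4$. So (4.7) holds there with $L=12\Lambda/m$. On $B$ it holds with $L=9/\lambda$, by Lemma 4.4(a). Since $E\{1_BD_{U_i}(x)\}\le\eta R(x)$, we obtain
$$ER(\hat x_k)\le\{(1+12\Lambda/m)^2+100\lambda^{-2}\eta\}\{R(x)+2\Pi(x)/m\}.$$
Take $x=x^{*(n)}$, for which $\Pi(x)\le\kappa S^{(n)}$, and use (4.6). $\square$

**Proof of Theorem 4.** We use random signs, as in the slow rate constructions of Devroye (1982). Let $\mathcal U=\{0\}\cup(\mathbb N\times\{-1,1\})$. For a sign sequence $s$, let $G_s$ put mass $p_j$ at $(j,s_j)$ and the remaining mass at $0$. Put $h(0)=0$, and give the $s_j$ independent symmetric priors.

In both parts the kernel ignores the sign. So, given the data, the signs not revealed by a direct observation remain independent and symmetric.

(i) Let $Y=j$ when $U=(j,\pm1)$, let $Y=0$ when $U=0$, and let $h(j,\pm1)=\pm1$. At every $G_s$ we have $T=I$, so $\sigma_h^2\le1/n$.

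For $k\ge2$, choose increasing sample sizes $n_{[k]}$ whose direct parts $m_{[k]}$ satisfy $m_{[k]}/n_{[k]}\le k^{-2}4^{-k}$. Take disjoint blocks of $m_{[k]}$ integers, and put $p_j=2^{-k}/m_{[k]}$ on block $k$.

At sample size $n_{[k]}$, the expected number of direct observations in block $k$ is at most $m_{[k]}/4$. So with probability at least $1/2$, at least half of the signs in that block are unrevealed. On this event, condition on the data and on all the other signs. Then $\theta_h$ is a constant plus a Rademacher sum with variance at least $4^{-k}/(2m_{[k]})\ge k^2/(2n_{[k]})$.

By symmetry and the Paley–Zygmund inequality, such a sum differs from any given number by half its standard deviation or more with probability at least $3/32$. Thus, at sample size $n_{[k]}$,
$$\int P_{G_s}\big(|t_n-\theta_h|\ge k\sigma_h/3\big)\,dP(s)\ge3/64.\tag{4.13}$$
By the reverse Fatou lemma, there is an $s$ for which the integrand has positive upper limit as $k\to\infty$. This proves (i).

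(ii) Let $e_k$ be the Rademacher functions on $\mathcal Y=[0,1]$. Let $K_0$ be uniform, let $K_{(k,\pm1)}$ have density $1+e_k/2$, and let $h(k,\pm1)=\pm2^{-k}$. For $k\ge2$, choose increasing sample sizes with $m_{[k]}\ge2^k$ and $n_{[k]}^{1/2}\ge k2^km_{[k]}$. Put $p_1=0$ and $p_k=1/m_{[k]}$.

The function $v_s=2\sum_ks_k2^{-k}e_k$ satisfies $|v_s|\le2$, and $Kv_s=h$ almost surely under $G_s$. At the chosen sample sizes, therefore,
$$n\sigma_h^2\le R(0,v_s/\bar\lambda)\le4/\bar\lambda\le8.$$

At sample size $n_{[k]}$, the sign $s_k$ is unrevealed with probability at least $1/4$. Changing it changes $\theta_h$ by $2^{1-k}/m_{[k]}\ge2kn_{[k]}^{-1/2}$. So (4.13) holds with $1/8$ on the right, and we conclude as in (i). $\square$

# 5 References

Berrett, T.B. (2024). "Efficient estimation with incomplete data via generalised ANOVA decompositions," arXiv:2409.05729.

Bickel, P.J. and Ritov, Y. (1993). "Efficient estimation using both direct and indirect observations," *Teor. Veroyatnost. i Primenen.*, 38, pp. 233–258. Numbering follows the version of September 11, 1992.

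Chen, Y.-C. (2026). "On efficiency gains via augmenting a tiny sample with a massive auxiliary sample," arXiv:2608.26610.

Devroye, L. (1982). "Any discrimination rule can have an arbitrarily bad probability of error for finite sample size," *IEEE Trans. Pattern Anal. Mach. Intell.*, 4, pp. 154–157.

Gill, R.D. and Levit, B.Y. (1995). "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1, pp. 59–79.

Ibragimov, I.A. and Has'minskii, R.Z. (1983). "On asymptotic efficiency in the presence of an infinite-dimensional nuisance parameter," *Lecture Notes in Mathematics*, 1021, pp. 195–229, Springer.

Mourtada, J. and Rosasco, L. (2022). "An elementary analysis of ridge regression with random design," arXiv:2203.08564.

Oates, C.J., Girolami, M. and Chopin, N. (2017). "Control functionals for Monte Carlo integration," *J. Roy. Statist. Soc. B*, 79, pp. 695–718.

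Polyanskiy, Y. and Wu, Y. (2019). "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

Portier, F. and Segers, J. (2019). "Monte Carlo integration with a growing number of control variates," *J. Appl. Probab.*, 56, pp. 1168–1186.

Schick, A. (1986). "On asymptotically efficient estimation in semiparametric models," *Ann. Statist.*, 14, pp. 1139–1151.

Tropp, J.A. (2015). "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 8, pp. 1–230.

van der Vaart, A. (1994). "Maximum likelihood estimation with partially censored data," *Ann. Statist.*, 22, pp. 1896–1916.

van der Vaart, A. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*, Springer.

Vardi, Y. and Zhang, C.-H. (1992). "Large sample study of empirical distributions in a random-multiplicative censoring model," *Ann. Statist.*, 20, pp. 1022–1039.

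Zhang, A., Brown, L.D. and Cai, T.T. (2019). "Semi-supervised inference: general theory and estimation of means," *Ann. Statist.*, 47, pp. 2538–2566.

Zhang, T. (2003). "Leave-one-out bounds for kernel methods," *Neural Computation*, 15, pp. 1397–1437.
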